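# Optimal inapproximability of weighted independent sets in graphs of bounded conflict number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a consistent set of predicted secondary structures is a maximum weight independent set problem. If the graph of conflicts has conflict number (inductive independence number) at most a constant $C$, a local ratio algorithm approximates it with ratio $C$.

We show that this guarantee is the best possible in terms of the conflict number. For every fixed integer $C\ge 2$ and every $\varepsilon>0$, ratio $C-\varepsilon$ is NP-hard, even with polynomially bounded weights.

The method also applies to β-sheets with nested strands, for which ratio 2 is achievable. Packing such sheets with ratio $3/2-\varepsilon$ is NP-hard, and so is ratio $2-\varepsilon$ if the Unique Games Conjecture holds. These two lower bounds remain valid when solutions must be metrically consistent.

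## 1 Introduction

Methods that predict secondary structures from a protein sequence propose more structures than can exist together. Each candidate has a score, and some pairs of candidates exclude each other. One then looks for a consistent set with a large total score, as in the last stage of the method of Cheng and Baldi [8]. In graph terms, this is a maximum weight independent set.

Berman and Jeong [6] explained why this task admits constant factor approximations. They bounded a parameter that they called the *conflict number*, and used the fact that the algorithm of Berman and DasGupta [5] has approximation ratio at most this number. This gave ratio 4 when the structures must be disjoint and ratio 24 when they must be pairwise metrically consistent.

The same parameter is used in scheduling, auctions and geometric packing, where graphs of conflict number at most $C$ are called *inductively $C$-independent*. Ratio $C$ for these graphs was obtained by Akcoglu et al. [1], and again by Ye and Borodin [18]. Chekuri and Quanrud [7] give a recent account. The algorithm is hardly more than a greedy procedure with a stack, so one may expect local search or semidefinite programming to do better.

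There is good precedent for this expectation. If no node has $C+1$ independent neighbors, the conflict number is at most $C$. For this subclass Berman [4] reduced the ratio to about $C/2$, and a recent algorithm has a ratio with leading term $C/4$ [17]. For large $C$, the best earlier lower bounds that we know come from this subclass. They are close to $C/4$ and are due to Lee and Manurangsi [14] and Minzer and Zheng [15]. For pairs of intervals, APX-hardness was shown by Bar-Yehuda et al. [3].

We prove that for the whole class no constant improvement is possible unless P = NP. For every fixed $C\ge2$, every ratio smaller than $C$ is NP-hard (Theorem 1). The only outside ingredient is the standard hardness of projection games.

We then turn to graphs defined by actual β-sheets. When the candidate strands are nested, the conflict number is at most 2. We show that every ratio below $3/2$ is NP-hard, and that under the Unique Games Conjecture the threshold is exactly 2 (Theorem 2). Both lower bounds extend to pairwise and total metric consistency (Corollary 2).

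The idea is to let a few heavy nodes, the *guards*, block an entire copy of a smaller instance. Each guard is selected rarely, and its weight roughly pays for the copies that it blocks. If a certain game can be won, the $C$ groups of guards of a copy can be used simultaneously, so we collect $C$ payments for one loss. Otherwise they are almost never used together. One layer of guards gains little, but the gains accumulate over many layers while the conflict number stays the same.

The construction borrows two older ideas. Attaching many copies of a graph to subsets of a new set of nodes goes back to Descartes' graphs of large chromatic number [9]. Questioning several provers and mapping their answers to random sets follows Feige's reduction for set cover [11].

## 2 Conflict graphs of secondary structures

Nodes have non-negative rational weights, and $W(G)$ is the maximum weight of an independent set of $G$. An algorithm has ratio $r$ if it always finds an independent set of weight at least $W(G)/r$.

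We use the notation of [6]. For a set of nodes $U$, let $\iota(U)$ be the largest size of an independent subset of $U$. For $u\in U$, let $N(u,U)$ consist of $u$ and its neighbors in $U$. The conflict number of $G$ is

$$\max_{\emptyset\ne U\subseteq V(G)}\ \min_{u\in U}\ \iota(N(u,U)).$$

**Lemma 1** ([1], [6, Lemma 2])**.** *For every fixed $C$, there is a polynomial time algorithm with ratio $C$ for graphs of conflict number at most $C$.*

An order of the nodes is a *perfect elimination order* if the later neighbors of every node form a clique. Graphs that have such an order are called *chordal*. If $G$ is the union of $C$ chordal graphs with a common perfect elimination order, then its conflict number is at most $C$. Indeed, for the first node $u$ of $U$, the set $N(u,U)$ is covered by $C$ cliques.

We need only one kind of secondary structure. An *anti-parallel β-sheet* is given by residue numbers $b_0\le e_0<b_1\le e_1$ such that $e_0-b_0=e_1-b_1$ is even. Its hydrogen bonds are the pairs $(b_0+2i,\,e_1-2i)$ for $0\le 2i\le e_0-b_0$. Its *strands* are the sets $\{b_0,b_0+2,\dots,e_0\}$ and $\{b_1,b_1+2,\dots,e_1\}$, and its *characteristic set* is their union.

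Two sheets conflict if their characteristic sets intersect, and a *packing* is a set of sheets without conflicts. A family of sheets is *nested* if every two of its strands are disjoint or one contains the other.

**Lemma 2.** *A nested family of anti-parallel β-sheets has conflict number at most 2.*

**Proof.** In a subfamily $U$, choose a sheet $u$ with the shortest strands. If a strand of a sheet in $U$ meets a strand of $u$, it contains that strand, since it is at least as long. Hence $N(u,U)$ is covered by two cliques, one for each strand of $u$. □

## 3 Towers of guards

A *guard system* consists of a graph $F$ with node weights $w$ and a list of sets $T_1,\dots,T_N\subseteq V(F)$, called *tests*. The tests have rational probabilities $p_1,\dots,p_N$ that sum to 1. For an independent set $S$ of $F$, we write $\mathrm{hit}(S)$ for the probability that a random test intersects $S$.

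A guard system defines weighted graphs $G_0,G_1,\dots$, which we call *towers*. The graph $G_0$ has no nodes. To form $G_{j+1}$:

1. Take one copy of $F$, the *top copy*.
2. For each test $T_\tau$, take a separate copy of $G_j$ and multiply its weights by $p_\tau$.
3. Connect every node of this copy of $G_j$ to every node of $T_\tau$ in the top copy.

Nodes of the top copy have *depth* 0, and the depths in the attached copies increase by 1. The tower $G_L$ has $|V(F)|(1+N+\dots+N^{L-1})$ nodes, so for constant $L$ it can be built in polynomial time.

**Lemma 3.** *Let $r,\gamma\ge0$ and $0<\delta\le1$.*

*(a) If some independent set $S$ of $F$ has $\mathrm{hit}(S)\ge\delta$ and $w(S)\ge r\cdot\mathrm{hit}(S)$, then $W(G_L)\ge r\,(1-e^{-\delta L})$.*

*(b) If every independent set $S$ of $F$ has $w(S)\le\mathrm{hit}(S)+\gamma$, then $W(G_L)\le1+\gamma L$.*

**Proof.** Let $W_j=W(G_j)$, so $W_0=0$. An independent set of $G_{j+1}$ consists of an independent set $S$ of the top copy and of arbitrary independent sets in those copies of $G_j$ whose tests miss $S$. Therefore

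$$W_{j+1}=\max_S\ \bigl[\,w(S)+(1-\mathrm{hit}(S))\,W_j\,\bigr].\tag{1}$$

For (a), let $h=\mathrm{hit}(S)$. By (1), $W_{j+1}\ge rh+(1-h)W_j$. Induction gives $W_L\ge r\,(1-(1-h)^L)$, and $(1-h)^L\le e^{-\delta L}$.

For (b), suppose that $W_j\le1+\gamma j$. If $\mathrm{hit}(S)=h$, the bracket in (1) is at most

$$h+\gamma+(1-h)(1+\gamma j)\le1+\gamma(j+1).$$

The claim follows by induction. □

## 4 Graphs with a given conflict number

A *projection game* consists of:

- a bipartite multigraph $(A,B,E)$ with a rational probability distribution on $E$;
- two label sets $\Sigma_A$ and $\Sigma_B$;
- a map $\pi_e:\Sigma_A\to\Sigma_B$ for every edge $e$.

A labeling $\sigma$ of $A$ and $B$ *satisfies* $e=(a,b)$ if $\pi_e(\sigma(a))=\sigma(b)$. The *value* of the game is the maximum, over all labelings, of the probability that a random edge is satisfied. The game is *regular* if the distribution is uniform and the vertices on each side have equal degrees.

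The following is the PCP theorem [2] combined with parallel repetition [16]. See [11] for the regular form.

**Fact 1.** *For every $\eta>0$ there are label sets for which it is NP-hard to distinguish regular projection games of value 1 from those of value at most $\eta$.*

Fix integers $m>C\ge2$ and let $\delta=1/m$. From a regular game we form a guard system.

The nodes of $F$ are the triples $(i,a,\ell)$ with $1\le i\le C$, $a\in A$ and $\ell\in\Sigma_A$. Two nodes are adjacent if they have the same $i$ and the same $a$, so $F$ is a disjoint union of cliques. Every node has weight

$$\frac{\delta(1-C\delta)}{|A|}.$$

A random test is produced as follows.

1. Choose $b\in B$ uniformly.
2. Choose edges $e_1=(a_1,b),\dots,e_C=(a_C,b)$ uniformly and independently among the edges at $b$.
3. Choose a function $g:\Sigma_B\to\{1,\dots,m\}$ uniformly.

The test is $Q_1\cup\dots\cup Q_C$, where its $i$-th *part* is the clique

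$$Q_i=\{(i,a_i,\ell)\ :\ g(\pi_{e_i}(\ell))=1\}.$$

We list one test for each outcome of these choices. By regularity, the outcomes are equally likely, each $e_i$ is uniform in $E$, and each $a_i$ is uniform in $A$. For fixed $C$, $m$ and label sets, the number $N$ of tests is polynomial.

**Lemma 4.** *Every tower of this guard system is the union of $C$ chordal graphs with a common perfect elimination order.*

**Proof.** We color the edges with $C$ colors. An edge between nodes $(i,a,\ell)$ and $(i,a,\ell')$ of one copy of $F$ gets color $i$. An edge from the $i$-th part of a test to the tower attached to that test also gets color $i$. We order the nodes by decreasing depth, breaking ties arbitrarily.

Let $u$ have depth $j$. For each $k<j$ there is exactly one test at depth $k$ whose attached tower contains $u$. Let $P_k$ be its $i$-th part. Let $P_j$ be the clique of $u$ in its own copy of $F$ if the first coordinate of $u$ is $i$, and let $P_j$ be empty otherwise.

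All later neighbors of $u$ in color $i$ lie in $P_0\cup\dots\cup P_j$. Each $P_k$ is a clique of color $i$. If $k<k'$, then $P_{k'}$ lies in the tower attached to the test of $P_k$, so all edges between $P_k$ and $P_{k'}$ are present and have color $i$. Hence the whole union is a clique of color $i$. □

**Lemma 5.** *(a) If the game has value 1, then $F$ has an independent set $S$ with $w(S)=C\delta(1-C\delta)$ and $\mathrm{hit}(S)=\delta$.*

*(b) If the game has value at most $\eta$, then every independent set $S$ of $F$ has $w(S)\le\mathrm{hit}(S)+C^2\delta\eta$.*

**Proof.** For (a), let $\sigma$ satisfy all edges and let $S$ consist of all nodes $(i,a,\sigma(a))$. It has the stated weight. Since $\pi_{e_i}(\sigma(a_i))=\sigma(b)$ for every $i$, the set $S$ meets the test exactly when $g(\sigma(b))=1$. This has probability $\delta$.

For (b), an independent set $S$ defines partial labelings $\sigma_1,\dots,\sigma_C$ of $A$, where $\sigma_i(a)=\ell$ if $(i,a,\ell)\in S$. Let $s_i$ be the fraction of $A$ on which $\sigma_i$ is defined, and let $X_i$ be the event that $S$ meets $Q_i$. Then

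$$w(S)=\delta(1-C\delta)\sum_i s_i,\qquad \Pr[X_i]=\delta s_i.$$

For $i<j$, let $q_{ij}$ be the probability that $\sigma_i(a_i)$ and $\sigma_j(a_j)$ are both defined and

$$\pi_{e_i}(\sigma_i(a_i))=\pi_{e_j}(\sigma_j(a_j)).$$

We claim that $q_{ij}\le\eta$. Label $A$ according to $\sigma_i$. For each $b\in B$, choose a random edge $e=(a,b)$ and give $b$ the label $\pi_e(\sigma_j(a))$. Use arbitrary labels where these rules are undefined. This random labeling satisfies an expected fraction at least $q_{ij}$ of the edges, which proves the claim.

Now fix $e_i$ and $e_j$, so that only $g$ is random. If one of the two labels is undefined, then $X_i\cap X_j$ is impossible. Otherwise it has probability $\delta$ when the two projected labels are equal, and $\delta^2$ when they differ. Thus

$$\Pr[X_i\cap X_j]\le\delta\eta+\delta^2s_i.$$

By the Bonferroni inequality,

$$
\begin{aligned}
\mathrm{hit}(S)&\ge\sum_i\Pr[X_i]-\sum_{i<j}\Pr[X_i\cap X_j]\\
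&\ge\delta\sum_is_i-C\delta^2\sum_is_i-C^2\delta\eta\\
&=w(S)-C^2\delta\eta.
\end{aligned}
$$

This proves (b). □

Together with Lemma 3, these lemmas give the main result.

**Theorem 1.** *For every fixed integer $C\ge2$ and every $0<\varepsilon<1$, it is NP-hard to approximate maximum weight independent set with ratio $C-\varepsilon$ in graphs of conflict number at most $C$. This holds even if the graph is given as a union of $C$ chordal graphs with a common perfect elimination order, and the weights are positive integers not larger than the number of nodes.*

**Proof.** Choose integers $m>C$ and $K$ large enough, and then $\eta>0$ small enough, that

$$\frac{C\,(1-C/m)\,(1-e^{-K})}{1+KC^2\eta}>C-\varepsilon.$$

Take a game from Fact 1 for this $\eta$ and form its guard system. Build the tower $G_L$ with $L=Km$, so that $\delta L=K$. All parameters are constants, so this takes polynomial time. Lemma 4 provides the chordal graphs and their common order.

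If the game has value 1, Lemmas 5(a) and 3(a) give

$$W(G_L)\ge C\,(1-C/m)\,(1-e^{-K}).$$

If it has value at most $\eta$, Lemmas 5(b) and 3(b) give

$$W(G_L)\le1+KC^2\eta.$$

An algorithm with ratio $C-\varepsilon$ distinguishes the two cases.

Finally, all nodes of $F$ have the same weight and all tests have probability $1/N$. After a common scaling, a node of depth $j$ therefore has weight $N^{L-1-j}$, while $G_L$ has at least $N^{L-1}$ nodes. □

With Lemma 1 we obtain

**Corollary 1.** *Assume P ≠ NP. For every fixed integer $C\ge1$, the best ratio achievable in polynomial time for maximum weight independent set in graphs of conflict number at most $C$ is exactly $C$.*

## 5 Set packing

The graphs of Theorem 1 need not be conflict graphs of sheets. To obtain sheets we use tests with just two nodes, one for each strand. This calls for more special games.

A projection game is *$d$-to-1* if $|\Sigma_B|=R$, $|\Sigma_A|=dR$, and every label has exactly $d$ preimages under every $\pi_e$. Consider the following statement.

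> $\mathcal U(d)$: For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish $d$-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.

Statement $\mathcal U(1)$ is the Unique Games Conjecture of Khot [12]. The next case is the 2-to-1 Games Theorem with imperfect completeness. Its reduction is due to Dinur, Khot, Kindler, Minzer and Safra [10], and its proof was completed by Khot, Minzer and Safra [13].

**Fact 2.** *Statement $\mathcal U(2)$ is true.*

Given a $d$-to-1 game, let $\delta=1/R$ and form a guard system as follows. The nodes of $F$ are the pairs $(a,\ell)\in A\times\Sigma_A$ and $(b,k)\in B\times\Sigma_B$. Two nodes are adjacent if they belong to the same vertex of the game.

To produce a test, choose a random edge $e=(a,b)$ and, independently, a uniform label $\ell\in\Sigma_A$. The test is

$$T=\{(a,\ell),\ (b,\pi_e(\ell))\}.$$

The weight of a node is the probability that it belongs to $T$.

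**Lemma 6.** *(a) If the game has value at least $1-\eta$, then $F$ has an independent set $S$ with $w(S)=(1+1/d)\,\delta$ and $\delta\le\mathrm{hit}(S)\le(1+\eta)\,\delta$.*

*(b) If the game has value at most $\eta$, then every independent set $S$ of $F$ has $w(S)\le\mathrm{hit}(S)+\delta\eta$.*

**Proof.** An independent set $S$ is a partial labeling. Let $q$ be the probability that a random edge has both ends labeled and is satisfied. We have $T\subseteq S$ exactly when the chosen edge is of this kind and $\ell$ is the label of $a$. Therefore

$$w(S)=\mathbb E\,|S\cap T|=\mathrm{hit}(S)+\Pr[T\subseteq S]=\mathrm{hit}(S)+q\delta/d.$$

In (b) we have $q\le\eta$, and the claim follows.

In (a) take a full labeling with $q\ge1-\eta$. It contains the first node of $T$ with probability $\delta/d$. It contains the second with probability $\delta$, because $\pi_e(\ell)$ is uniform in $\Sigma_B$. Hence $w(S)=(1+1/d)\delta$ and $\mathrm{hit}(S)=\delta+(1-q)\delta/d$. □

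**Lemma 7.** *For constant $L$, one can construct in polynomial time a nested family of anti-parallel β-sheets, on a chain of polynomial length, whose conflict graph is the tower $G_L$ of this guard system.*

**Proof.** See Appendix A. □

**Theorem 2.** *Consider maximum weight packing in nested families of anti-parallel β-sheets, and let $0<\varepsilon<1/2$.*

*(a) Ratio 2 is achievable in polynomial time.*

*(b) Ratio $3/2-\varepsilon$ is NP-hard.*

*(c) If the Unique Games Conjecture holds, ratio $2-\varepsilon$ is NP-hard.*

**Proof.** Part (a) follows from Lemmas 1 and 2. For the other parts, assume $\mathcal U(d)$. Choose an integer $K$ and then $\eta>0$ such that

$$\frac{(1+1/d)\,(1-e^{-K})}{(1+\eta)(1+K\eta)}>1+\frac1d-\varepsilon.$$

Let $R$ be the constant given by $\mathcal U(d)$ for this $\eta$, and let $L=KR$, so again $\delta L=K$. We apply Lemmas 6 and 3.

If the game has value at least $1-\eta$, then $W(G_L)\ge(1+1/d)(1-e^{-K})/(1+\eta)$. If it has value at most $\eta$, then $W(G_L)\le1+K\eta$. By Lemma 7, $W(G_L)$ is the maximum weight of a packing in a nested family. Thus ratio $1+1/d-\varepsilon$ is NP-hard.

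Taking $d=2$ gives (b) by Fact 2, and taking $d=1$ gives (c). □

## 6 Metric consistency

Berman and Jeong [6] also introduced a geometric test. A set of structures defines a *protein graph* whose nodes are the residues. Consecutive residues are joined by edges of length 1. Hydrogen bonds are edges of length 2, except that the innermost bond of an anti-parallel sheet has length 0.

For a sheet $u$, let $H(u)$ consist of all residues from $b_0$ to $e_0$ and from $b_1$ to $e_1$, the chain edges inside these two ranges, and the hydrogen bonds of $u$. The sheet is *rigid* if distances between nodes of $H(u)$ are the same in $H(u)$ as in the protein graph.

A packing is *totally metrically consistent* if all its sheets are rigid. It is *pairwise metrically consistent* if each of its subsets with at most two sheets is totally metrically consistent.

**Lemma 8.** *In the families constructed for Lemma 7, every packing is totally metrically consistent.*

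**Proof.** See Appendix B. □

A subset of a packing is again a packing, so in these families all three notions of consistency coincide. This yields

**Corollary 2.** *The lower bounds of Theorem 2, namely $3/2-\varepsilon$ unconditionally and $2-\varepsilon$ under the Unique Games Conjecture, also hold for maximum weight pairwise metrically consistent sets and for maximum weight totally metrically consistent sets.*

## 7 Conclusions and open problems

Unless P = NP, a constant bound on the conflict number gives exactly the guarantee of the local ratio algorithm. A better ratio for a particular consistency rule must use some further property of that rule or of the scores.

We have not determined the threshold for arbitrary pairs of almost equal intervals, nor for either kind of metric consistency. The lower bounds of Theorem 2 apply to them, but the matching upper bound is proved only for packing in nested families. Even there, the gap between $3/2$ and 2 is closed only under the Unique Games Conjecture.

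Our instances use many scales of weight and, in the case of sheets, many scales of length. The proofs say nothing about unit weights or about strands of bounded length. Real strands are short, so the results do not contradict the good performance of heuristics reported in [6]. It would be useful to know how the best ratio depends on the range of strand lengths.

## Appendix

### A Proof of Lemma 7

We work on two separate tracks, each with positions $1,\dots,D_j$. Every node $u$ of $G_j$ receives an interval $I(u)$ on the first track and an interval $J(u)$ on the second. The following properties will hold.

1. $|I(u)|=|J(u)|\ge2$.
2. Two intervals on the same track are disjoint, or one contains the other.
3. Distinct nodes $u,v$ are adjacent exactly when $I(u)$ meets $I(v)$ or $J(u)$ meets $J(v)$.
4. An assigned interval $X$ has a *margin* of $2|X|$ positions of its track on each side. Every assigned interval that meets a margin of $X$ contains $X$.

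For the empty graph $G_0$ take $D_0=2$. Suppose that $G_j$ has such a layout, and let

$$\lambda=ND_j,\qquad M=|V(F)|+|A|+|B|,\qquad D_{j+1}=(3M+2)\lambda.$$

Each new track has $M$ *slots* of length $\lambda$, with empty gaps of length $2\lambda$ between them and at both ends. The slots are named by the nodes of $F$ and by the vertices of the game. Every slot is divided into $N$ *pieces* of length $D_j$. We assign the intervals as follows.

- A node $x=(a,\ell)$ of the top copy takes slot $x$ on the first track and slot $a$ on the second.
- A node $y=(b,k)$ of the top copy takes slot $b$ on the first track and slot $y$ on the second.
- Suppose that test number $\tau$ is $\{x,y\}$, with $x$ and $y$ as above. The first track of its copy of $G_j$ is placed in piece $\tau$ of slot $x$ on the first track. Its second track is placed in piece $\tau$ of slot $y$ on the second track.

Properties 1 and 2 are immediate.

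For property 3, two nodes of the top copy share a slot exactly when they belong to the same vertex of the game. Copies attached to different tests use different pieces, so they do not meet. A node in the copy attached to $\{x,y\}$ meets $x$ on the first track and $y$ on the second. It meets no other node of the top copy, because no other such node uses these two slots. Within one attached copy, property 3 holds by induction.

For property 4, the margins of a slot are empty gaps. The margins of an interval from an attached copy lie inside the piece of that copy. The only assigned intervals that meet this piece are those of the same copy, to which induction applies, and the enclosing slot.

Now let $D=D_L=2\,((3M+2)N)^L$, which is polynomial for constant $L$. Take a chain of $4D+1$ residues. Map position $p$ of the first track to residue $2p$, and position $p$ of the second track to residue $2(D+p)$.

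A node with $I(u)=\{p,\dots,q\}$ and $J(u)=\{p',\dots,q'\}$ becomes the anti-parallel sheet

$$(b_0,e_0,b_1,e_1)=\bigl(2p,\ 2q,\ 2(D+p'),\ 2(D+q')\bigr),$$

with the weight of $u$. By property 1 this is a valid sheet. By property 2 the family is nested, and by property 3 its conflict graph is $G_L$. □

### B Proof of Lemma 8

Let $u$ belong to a packing, and let $\lambda=|I(u)|$. Each of the two ranges of $H(u)$ is a path of length $2(\lambda-1)$, and the ranges are joined by a hydrogen bond of length at most 2. Thus all distances within $H(u)$ are at most $4(\lambda-1)+2<4\lambda$.

In our family, hydrogen bonds involve only even residues. The even residues of $H(u)$ form the characteristic set of $u$, so no other sheet of the packing has a bond at a node of $H(u)$.

By property 4, any sheet with a strand that meets a margin of $I(u)$ or $J(u)$ conflicts with $u$, and hence is not in the packing. Consequently, the $4\lambda$ residues on either side of each range of $H(u)$ have no hydrogen bonds.

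Consider a simple path in the protein graph that joins two nodes of $H(u)$ and uses an edge outside $H(u)$. The first such edge must be a chain edge that leaves one of the two ranges. The path is then forced to follow the chain for at least $4\lambda$ edges. It is therefore longer than a path with the same ends inside $H(u)$, and $u$ is rigid. □
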